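# Optimal Conditioning of Generalized Low-Rank Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized low-rank matrix sensing, the best-aligned factor estimate has asymptotic covariance $(H^*)^{-1}$, where $H^*$ is the Hessian of the true loss on the horizontal space of $\mathbb R^{d\times k}/\mathrm O(k)$. When the singular values of the factor range over $[1/\kappa,1]$ and $k\ge2$, standard models give $H^*$ a worst-case condition number of order $\kappa^2$. We ask how small this can be made by choosing the loss, the noise model, and the non-adaptive distribution of the measurement matrices. We prove that the optimum is of order
$$1,\qquad \frac{\log\kappa}{\log\log\kappa},\qquad \kappa^{1/3},\qquad \kappa^{1/2},\qquad \kappa^{2/3}$$
for $k=1,2,3,4$, and $k\ge5$, respectively, in every dimension $d$. The logistic loss attains every rate. For $k\ge5$, an optimal measurement is the Gram matrix of a Brownian bridge. If the eigenvalue bounds must hold uniformly over the parameters, then the optimum is of order $1$, $\log\kappa$, $\kappa$, and $\kappa^2$ for $k=1,2,3$, and $k\ge4$.

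## 1 Introduction

Low-rank positive semidefinite matrices are commonly estimated through a factorization $M=\bar\theta\bar\theta^\top$ with $\bar\theta\in\mathbb R^{d\times k}$. In generalized matrix sensing, one observes pairs $(X_i,y_i^*)$ and minimizes
$$\frac1n\sum_{i=1}^n\bar\ell(\langle X_i,\bar\theta\bar\theta^\top\rangle,y_i^*)$$
for a loss $\bar\ell$ such as the squared or logistic loss. The factor is identified only up to rotation, so the natural parameter space is a quotient by $\mathrm O(k)$. Bastani (2024) shows that, in orthonormal coordinates on the horizontal space of this quotient, the rescaled error of the maximum likelihood estimator converges to $\mathcal N(0,(H^*)^{-1})$. Here $H^*$ is the Hessian of the true loss.

Passing to the quotient removes the zero eigenvalues of the Hessian, but it leaves small ones. If $\bar\theta$ has condition number $\kappa$, then under the squared loss and an isotropic design, $H^*$ has condition number of order $\kappa^2$. This number is the squared axis ratio of the asymptotic confidence ellipsoid. It also governs the local convergence rate of gradient descent on the factor. The usual remedy is to precondition the algorithm.

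The generalized model offers another possibility. A nonlinear loss gives each measurement a weight that depends on the unknown matrix. For instance, with positive semidefinite measurements, the logistic loss favors those that nearly miss the leading eigenvectors of $M$. A design fixed in advance can therefore behave somewhat like an adaptive one. We ask how far this goes: *how well conditioned can $H^*$ be made by the choice of model alone?*

**Theorem 1 (informal).** *Let the singular values of $\bar\theta$ range over $[1/\kappa,1]$. Over all losses, noise models, and non-adaptive designs, the smallest attainable values have the following orders, for every $d\ge k$.*

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|---|
| $\sup_{\bar\theta}\big[\lambda_{\max}(H^*)/\lambda_{\min}(H^*)\big]$ | $1$ | $\frac{\log\kappa}{\log\log\kappa}$ | $\kappa^{1/3}$ | $\kappa^{1/2}$ | $\kappa^{2/3}$ |
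| $\sup_{\bar\theta}\lambda_{\max}(H^*)\big/\inf_{\bar\theta}\lambda_{\min}(H^*)$ | $1$ | $\log\kappa$ | $\kappa$ | $\kappa^2$ | $\kappa^2$ |

Thus, in every rank, a suitable model reduces the usual condition number to at most its cube root. From rank five on, no model does better. In contrast, from rank four on, no model improves on $\kappa^2$ if the same two eigenvalue bounds must hold at all parameters.

**Related work.** The closest work is Bastani (2024), whose model and Hessian we study. That paper bounds $\lambda_{\min}(H^*)$ from below by a multiple of the squared smallest singular value of $\bar\theta$, with the loss and design treated as given. The effect of conditioning on factorized gradient descent is well known (Tu et al., 2016). It can be removed by preconditioning (Tong et al., 2021; Li and Huang, 2026), which leaves $H^*$ unchanged.

The rank-one column of the table is known and is included for comparison. It underlies the amplitude loss in phase retrieval (Zhang et al., 2017) and the covariant measurement of pure quantum states (Hayashi, 1998). In higher rank, Balan and Dock (2021) show that for a finite complex frame, the map $\bar\theta\mapsto(\langle X_i,\bar\theta\bar\theta^*\rangle^{1/2})_i$ has no positive lower Lipschitz constant in the quotient distance. This is a qualitative obstruction for one link function. The second row of the table gives the sharp order of the corresponding real, infinitesimal obstruction over all links and designs. Sun and Xu (2026) study the related question of the best ratio of Lipschitz constants for the positive semidefinite sensing map.

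In quantum tomography, a measurement whose Fisher information is proportional to the quotient metric is called weakly Fisher symmetric (Li et al., 2016; Zhu and Hayashi, 2018). Fixed single-copy measurements are known to perform poorly near rank-deficient states (Mahler et al., 2013). There the likelihood is prescribed by physics, whereas we optimize over it. To our knowledge, the entries of the table for $k\ge2$ are new, apart from the standard upper bound $\kappa^2$.

## 2 Statement of Main Theorem

**Preliminaries.** Fix $d\ge k\ge1$ and $\kappa\ge16$. Let $\mathcal M_\kappa$ be the set of matrices $M=\bar\theta\bar\theta^\top$ such that the singular values $\sigma_1\ge\dots\ge\sigma_k$ of $\bar\theta\in\mathbb R^{d\times k}$ lie in $[1/\kappa,1]$. Write $\lambda_i=\sigma_i^2$ for $i\le k$, and $\lambda_i=0$ for $i>k$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$.

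The horizontal space at $\bar\theta$ consists of the matrices $Z$ such that $\bar\theta^\top Z$ is symmetric. We identify $Z$ with the tangent vector $\Delta=\bar\theta Z^\top+Z\bar\theta^\top$. In an eigenbasis of $M$,
$$\|Z\|_F^2=\|\Delta\|_M^2:=\sum_{\min(i,j)\le k}a_{ij}^2,\qquad a_{ij}=\frac{\Delta_{ij}}{\sqrt{2(\lambda_i+\lambda_j)}}.\tag{1}$$
This is the quotient, or Bures–Wasserstein, metric (Bhatia et al., 2019; Massart and Absil, 2020). When $d=k$, it equals $\frac12\langle\Delta,(M\otimes I+I\otimes M)^{-1}\Delta\rangle$, so it decreases as $M$ increases in the semidefinite order. In that case, Cauchy–Schwarz also gives, for every symmetric $Y\neq0$,
$$\|\Delta\|_M^2\ge\frac{\langle\Delta,Y\rangle^2}{4\operatorname{tr}(MY^2)}.\tag{2}$$

**Assumptions.** A *model* consists of a distribution of $X$ (the *design*), a conditional law of $y^*$ given $X$ for each ground truth $M$, and a loss $\bar\ell$.

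**Assumption 2.** *The following hold, with derivatives of $\bar\ell$ taken in its first argument.*

1. *The design and the loss do not depend on $M$, and the law of $y^*$ given $X$ depends on $M$ only through $\langle X,M\rangle$.*
2. *We have $\mathbb E[\bar\ell'(\langle X,M\rangle,y^*)\mid X]=0$.*
3. *We have $\mathbb E[\bar\ell''(\langle X,M\rangle,y^*)\mid X]=w(X,\langle X,M\rangle)$ for a measurable function $w\ge0$.*
4. *The expected Hessian is bounded over $M\in\mathcal M_\kappa$.*

The second condition says that the model is well specified. The third holds for convex losses and for regular negative log-likelihoods. The model may depend on $d$, $k$, and $\kappa$, and we place no quantitative restriction on $X$ or $w$.

**Formalizing the main theorem.** By the chain rule, $H^*$ represents the quadratic form
$$g_M[\Delta]=\mathbb E\big[w(X,\langle X,M\rangle)\,\langle X,\Delta\rangle^2\big]$$
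in an orthonormal basis for (1). Let $\underline h(M)$ and $\overline h(M)$ be its smallest and largest eigenvalues. The *pointwise* and *uniform* condition numbers of the model are
$$\Gamma=\sup_{M\in\mathcal M_\kappa}\frac{\overline h(M)}{\underline h(M)},\qquad \Upsilon=\frac{\sup_{M\in\mathcal M_\kappa}\overline h(M)}{\inf_{M\in\mathcal M_\kappa}\underline h(M)},$$
where a zero denominator gives $\infty$. If $g_M[\Delta]$ is comparable to a fixed multiple of $\|\Delta\|_F^2$, then (1) gives $\Gamma\asymp\Upsilon\asymp\kappa^2$ for $k\ge2$.

A *logistic model* has Bernoulli observations with mean $(1+e^{-\langle X,M\rangle})^{-1}$ and uses the logistic loss. Its weight is $w(z)=e^{-z}/(1+e^{-z})^2$.

**Theorem 3.** *The infimum of $\Gamma$ over all models satisfying Assumption 2 obeys*
$$\inf\Gamma\asymp\begin{cases}1&k=1,\\ \log\kappa/\log\log\kappa&k=2,\\ \kappa^{1/3}&k=3,\\ \kappa^{1/2}&k=4,\\ \kappa^{2/3}&k\ge5.\end{cases}$$
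*Each rate is attained by a logistic model with positive semidefinite measurements.*

We prove this in Section 3. The same tools determine the uniform condition number.

**Theorem 4.** *The infimum of $\Upsilon$ over all models satisfying Assumption 2 is of order $1$, $\log\kappa$, $\kappa$, and $\kappa^2$ for $k=1$, $k=2$, $k=3$, and $k\ge4$, respectively. Each rate is attained by a logistic model.*

For $k\ge3$, the overall amount of information in our optimal designs for Theorem 3 varies over $\mathcal M_\kappa$ by a factor exponential in a power of $\kappa$. The next result shows that this is unavoidable.

**Theorem 5.** *Every model with finite $\Gamma$ satisfies*
$$\Gamma^2\log(e\Upsilon)\gtrsim\kappa\quad(k=3),\qquad\qquad \Gamma\sqrt{\log(e\Gamma)}\,\log(e\Upsilon)\gtrsim\kappa\quad(k\ge4).$$
*Conversely, there are logistic models with rank-one measurements and $\log\Upsilon\lesssim\log\kappa$ such that $\Gamma\lesssim\kappa^{1/2}$ for $k=3$ and $\Gamma\lesssim\kappa$ for $k\ge4$.*

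Hence, if $\Upsilon$ must be polynomial in $\kappa$, the optimal exponents for $\Gamma$ are $1/2$ in rank three and $1$ in higher rank. Theorems 4 and 5 are proved in Appendix C.

All of these rates can also be attained under the assumptions of Bastani (2024), with constants in those assumptions depending on $d$ and $\kappa$. Our designs have finite second moments, and $w\le1/4$. We can therefore truncate $X$ to a large ball and mix in random sign matrices with small probability, changing $g$ by a uniformly small amount.

## 3 Proof of Main Theorem

### 3.1 Overview

For the upper bounds, we use that the logistic weight is comparable to $e^{-z}$ when $z\ge0$. This weight is an exponential tilt, which can be computed exactly for sums of Gaussian rank-one matrices. Section 3.2 carries this out and treats $k\ge5$. Appendix A treats smaller ranks.

For the lower bounds, we write $g$ as the Hessian of a convex function $F$ that is an average of functions of the scalars $\langle X,M\rangle$ (Section 3.3). One can view $F$ as a measure on the hyperplanes $\{\langle X,M\rangle=t\}$. Counting hyperplanes, as in Crofton's formula, shows that information about the smallest eigenvalue at one matrix forces much more information at a nearby matrix with several small eigenvalues (Section 3.4). This already bounds $\Upsilon$. A model can still have small $\Gamma$ if its overall scale changes quickly. Section 3.5 completes the proof by showing that $\Gamma$ itself limits this rate of change.

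### 3.2 Logistic Measurements

Let $\mathbf t=(t_l)$ be a finite or infinite positive sequence with $\sum_l1/t_l<\infty$. Define
$$X_{\mathbf t}=\sum_l\frac{x_lx_l^\top}{2t_l},\qquad x_l\sim\mathcal N(0,I_d)\text{ independent}.$$

**Lemma 6.** *For the logistic model with design $X_{\mathbf t}$, in the coordinates (1),*
$$g_M[\Delta]\asymp\mathcal L\cdot\Big[\sum_{i,j}c_{ij}a_{ij}^2+\Big(\sum_{i\le k}b_ia_{ii}\Big)^2\Big],$$
*where*
$$\mathcal L=\prod_{i\le k}\prod_l\Big(1+\frac{\lambda_i}{t_l}\Big)^{-1/2},\qquad c_{ij}=\sum_l\frac{\lambda_i+\lambda_j}{(\lambda_i+t_l)(\lambda_j+t_l)},\qquad b_i=\sum_l\frac{\sigma_i}{\lambda_i+t_l}.$$
*Moreover, $c_{mm}/2\le c_{ij}\le\sum_l1/t_l$ whenever $i\le m\le\min(j,k)$.*

*Proof.* For $z\ge0$, we have $e^{-z}/4\le w(z)\le e^{-z}$. Also, $\mathbb Ee^{-\langle X_{\mathbf t},M\rangle}=\mathcal L$. After tilting by $e^{-\langle X_{\mathbf t},M\rangle}/\mathcal L$, the vectors $x_l/\sqrt{t_l}$ are independent centered Gaussians with covariances $R_l=(M+t_lI)^{-1}$. Thus $\langle X_{\mathbf t},\Delta\rangle$ has mean $\frac12\sum_l\operatorname{tr}(R_l\Delta)$ and variance $\frac12\sum_l\operatorname{tr}((R_l\Delta)^2)$, which gives the formula. The last claim follows termwise from
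$$\frac{\lambda_m}{(\lambda_m+t)^2}\le\frac{\lambda_i}{\lambda_i+t}\cdot\frac1{\lambda_j+t}\le\frac{\lambda_i+\lambda_j}{(\lambda_i+t)(\lambda_j+t)}\le\frac1t.\qquad\blacksquare$$

Now take $t_l=l^2/N^2$ for $l\ge1$. By the Karhunen–Loève expansion, $X_{\mathbf t}$ has the law of $\frac{\pi^2N^2}2\int_0^1B_sB_s^\top ds$, where $B$ is a Brownian bridge in $\mathbb R^d$. We have $c_{ij}\le2N^2$, and comparison with an integral gives $b_i\le\pi N/2$. Furthermore,
$$b_i\ge\frac N4\ \text{ and }\ c_{ii}\ge\frac N4\quad\text{if }\sigma_i\ge\frac1N,\qquad\qquad c_{ii}\ge\frac{N^4\lambda_i}2\quad\text{if }\sigma_i\le\frac1N.\tag{3}$$
The first two bounds use the terms $l\le N\sigma_i$, of which there are at least $N\sigma_i/2$. The last uses the term $l=1$.

With $N=\kappa^{2/3}$, we have $N^4\lambda_i\ge N$. Lemma 6 then gives $\underline h\gtrsim N\mathcal L$ and $\overline h\lesssim N^2\mathcal L$. Hence $\Gamma\lesssim\kappa^{2/3}$ in every rank.

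### 3.3 A Convex Potential

We turn to the lower bounds. Since $\Gamma,\Upsilon\ge1$, we may assume that $\kappa$ is large. Let $\varepsilon=10\kappa^{-2}$, and let $\mathcal D$ be the set of symmetric $k\times k$ matrices with $\varepsilon I\preceq M\preceq9I$.

**Lemma 7.** *Consider a model of rank at least $k$ with finite $\Gamma$. There is a smooth convex function $F$ on $\mathcal D$, invariant under orthogonal conjugation, such that*
$$\nabla^2F(M)[\Delta,\Delta]=\mathbb E\big[w(\langle X,M\rangle)\langle X,\Delta\rangle^2\big]\tag{4}$$
*for a random pair $(X,w)$ consisting of a symmetric matrix and a nonnegative function. The pointwise and uniform condition numbers of (4) on $\mathcal D$, relative to (1), are at most $2\Gamma$ and $2\Upsilon$.*

*Proof.* Restrict the model to the matrices $(M/10)\oplus I\oplus0$ with $\varepsilon I\preceq M\preceq10I$, and to directions supported on the first block. This only rescales the metric by a constant. The restricted form $g^0$ has the form on the right of (4), since the fixed blocks can be absorbed into $w$.

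Let $O$ be a Haar orthogonal matrix. Let $\Xi$ be independent of $O$, with a smooth conjugation-invariant density compactly supported in $\{0\prec\Xi\prec\varepsilon I\}$. Define
$$g_M[\Delta]=\mathbb E\,g^0_{O(M+\Xi)O^\top}[O\Delta O^\top].$$
Since $g^0$ is bounded, $g$ is smooth. It is invariant, and it still has the form on the right of (4). Since $M\preceq M+\Xi\preceq2M$, both condition numbers increase by a factor of at most two.

Finally, set $F(M)=\int_0^1(1-s)\,g_{I+s(M-I)}[M-I]\,ds$, which is smooth and invariant. By Tonelli's theorem, $F(M)=\mathbb E\,\psi(\langle X,M\rangle)$, where $\psi(t)=\int_{\operatorname{tr}X}^t(t-r)w(r)\,dr$. Therefore
$$F(M+\Delta)-2F(M)+F(M-\Delta)=\int_{-1}^1(1-|s|)\,g_{M+s\Delta}[\Delta]\,ds,$$
and letting $\Delta\to0$ gives $\nabla^2F=g$. $\blacksquare$

It thus suffices to prove the lower bounds for $k\le5$. In these proofs, $g,\underline h,\overline h,\Gamma,\Upsilon$ refer to (4).

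At a diagonal matrix $M$, invariance implies that $\nabla F(M)=\operatorname{diag}(F_1,\dots,F_k)$, with $F_i=F_j$ whenever $\lambda_i=\lambda_j$. Differentiating $\nabla F(OMO^\top)=O\nabla F(M)O^\top$ in $O$ gives $g_M[e_ie_j^\top+e_je_i^\top]=2(F_i-F_j)/(\lambda_i-\lambda_j)$ for $\lambda_i\ne\lambda_j$. Hence
$$\underline h(M)\le2(\lambda_i+\lambda_j)\frac{F_i-F_j}{\lambda_i-\lambda_j}\le\overline h(M).\tag{5}$$
In particular, $|F_i-F_j|\le\overline h(M)/2$ for all $i,j$. It follows that for all $M\in\mathcal D$,
$$|\langle\nabla F(M),\Delta\rangle|\lesssim\overline h(M)\|\Delta\|_F\qquad\text{whenever }\operatorname{tr}\Delta=0.\tag{6}$$

### 3.4 A Crofton Inequality

Let $p\in\{2,3,4\}$ and $k\in\{p,p+1\}$, and let $\xi$ be uniform on the unit sphere of $\mathbb R^p$. For $\tau\in[1,3]$, put $a=4-\tau$ and
$$M_\tau=\begin{cases}\varepsilon I_p+a\xi\xi^\top&k=p,\\ (\varepsilon I_p+a\xi\xi^\top)\oplus(4+\tau)&k=p+1.\end{cases}$$
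By invariance, the quantities
$$u(\tau)=F(M_\tau),\qquad\Lambda(\tau)=\langle\nabla F(M_\tau),M_\tau-\mathbb EM_\tau\rangle$$
do not depend on $\xi$. Taking $\xi=e_1$ gives $\Lambda=a(1-1/p)(F_1-F_2)$. If $k=p+1$, it also gives $u'=F_k-F_1$. By (1) and (5),
$$\underline h(M_\tau)\lesssim\Lambda(\tau),\ u''(\tau)\lesssim\overline h(M_\tau),\qquad\text{and likewise for }u'(\tau)\text{ if }k=p+1.\tag{7}$$

For the rest of this subsection, let $p\in\{3,4\}$ and $\nu=(p-2)/2$. Let $W$ and $W'$ have the form $GG^\top/\|G\|_F^2$, where $G$ is a standard Gaussian matrix of size $p\times(p-2)$ and $p\times2$, respectively. Take $\xi,W,W'$ independent. For $\varepsilon\le\delta\le1/4$, perturb the first block by setting
$$M_{\tau,\delta}=M_\tau+\delta(W-\xi\xi^\top)+\varepsilon(W'-\xi\xi^\top).$$
The coefficient of $\xi\xi^\top$ is now $a-\delta-\varepsilon\ge a/2$, so $M_{\tau,\delta}\in\mathcal D$.

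**Lemma 8.** *We have $\mathbb E\,\underline h(M_{\tau,\delta})\lesssim(\varepsilon/\delta)^\nu\Lambda(\tau)$.*

*Proof.* Since $W$ has rank $p-2$, we can measurably choose a unit vector $\zeta\in\ker W\subset\mathbb R^p$ orthogonal to $\xi$. Let $\Delta=\zeta\zeta^\top-\xi\xi^\top$. We have $\zeta^\top M_{\tau,\delta}\zeta\le2\varepsilon$, so (2) with $Y=\zeta\zeta^\top$ gives
$$\underline h(M_{\tau,\delta})\le8\varepsilon\,g_{M_{\tau,\delta}}[\Delta].$$

Fix $(X,w)$, and let $X_0$ be the first $p\times p$ block of $X$. Put $Q=\lambda_{\max}(X_0)I-X_0$ and $\rho=\|Q\|_{\rm op}$. Then $Q$ is singular and positive semidefinite, and $|\langle X,\Delta\rangle|\le\rho$. Pairs with $\rho=0$ contribute nothing, so assume $\rho>0$. Let $t_0=\langle X,\mathbb EM_\tau\rangle$ and $t_1=a\operatorname{tr}Q/p$, and define
$$\begin{aligned}Y&=\langle X,M_\tau\rangle-t_0=t_1-a\,\xi^\top Q\xi,\\ Y'&=\langle X,M_{\tau,\delta}\rangle-t_0=t_1-(a-\delta-\varepsilon)\,\xi^\top Q\xi-\langle Q,\delta W+\varepsilon W'\rangle.\end{aligned}$$
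Writing $q$ for the density of $Y'$, we obtain
$$\mathbb E\,\underline h(M_{\tau,\delta})\le8\,\mathbb E_{X,w}\int w(t_0+t)\,\varepsilon\rho^2q(t)\,dt.\tag{8}$$

The first block of $\nabla F(\mathbb EM_\tau)$ is a multiple of the identity, so this gradient is orthogonal to $M_\tau-\mathbb EM_\tau$. Integrating (4) along the segment from $\mathbb EM_\tau$ to $M_\tau$ and averaging over $\xi$ gives
$$\Lambda(\tau)=\mathbb E_{X,w}\int w(t_0+t)\,\mathbb E_\xi\big[|Y|\,\mathbf 1\{t\text{ is between }0\text{ and }Y\}\big]\,dt.\tag{9}$$

We compare the integrands of (8) and (9) for $t>0$. The case $t<0$ follows by applying the same comparison to $-X$. By Lemma 12(a) in Appendix B, the conditional density of $Y'$ given $\xi$ is at most $C(\varepsilon\rho)^{-1}(\varepsilon/\delta)^\nu$. Since $Y'\le t_1-\frac a2\xi^\top Q\xi$, this density vanishes at $t$ unless $a\,\xi^\top Q\xi<2(t_1-t)$. By Lemma 12(b), that event has probability at most $C\,\mathbb P[Y>t]$. Thus
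$$\varepsilon\rho^2q(t)\lesssim(\varepsilon/\delta)^\nu\rho\,\mathbb P[Y>t].$$

On the other hand, $Y$ is centered. Both $\mathbb E|Y|$ and $\rho$ are norms of the traceless part of $X_0$, so $\mathbb E|Y|\gtrsim\rho$. Hence
$$\mathbb E[Y\mathbf 1\{Y>t\}]\ge\mathbb P[Y>t]\,\mathbb E[Y\mid Y>0]\ge\tfrac12\mathbb P[Y>t]\,\mathbb E|Y|\gtrsim\rho\,\mathbb P[Y>t].$$
Substituting these two bounds into (8) and (9) proves the claim. $\blacksquare$

It follows that $u$ is close to a function with much smaller derivatives. Let $\beta=\Gamma^{1/\nu}\varepsilon$.

**Lemma 9.** *Let $\eta\in(0,1]$ satisfy $\beta\eta^{-1/\nu}\le1/4$. There is a smooth convex function $v$ on $[1,3]$ such that*
$$v''\lesssim\eta\Lambda,\qquad0\le u-v\lesssim(\beta/\eta)\Lambda.$$
*If $k=p+1$, then also $|v'|\lesssim\eta\Lambda$. If $p=4$, then $\beta/\eta$ can be replaced by $\beta\log(e/\eta)$.*

*Proof.* Let $v_s(\tau)=\mathbb EF(M_{\tau,s})$, and take $v=v_\delta$ with $\delta=\beta\eta^{-1/\nu}$. By Lemma 8,
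$$\mathbb E\,\overline h(M_{\tau,s})\lesssim(\beta/s)^\nu\Lambda(\tau).$$
The direction $\partial_\tau M_{\tau,\delta}$ has norm at most one in the metric at $M_{\tau,\delta}$, by monotonicity of the metric. This bounds $v''$. If $k=p+1$, the same direction is traceless, so (6) bounds $|v'|$.

The matrix $M_{\tau,s}$ is a convex combination of conjugates of $M_\tau$, so $v_s\le u$. The tangent plane inequality at $M_\tau$ gives
$$u-v_\beta\le(\beta+\varepsilon)(F_1-F_2)\lesssim\beta\Lambda.$$
Finally, $\partial_sM_{\tau,s}$ is traceless, so (6) gives $|v_\beta-v_\delta|\lesssim\Lambda\int_\beta^\delta(\beta/s)^\nu ds$. The integral is at most $2\beta/\eta$ if $p=3$, and equals $\beta\log(1/\eta)$ if $p=4$. $\blacksquare$

### 3.5 Proof of Theorem 3

The upper bounds are in Section 3.2 and Appendix A. The lower bound for $k=1$ is trivial. For ranks two and three, we compare two bounds on the growth of $u''$ over $J=[3/2,5/2]$.

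**Lemma 10.** *If $v''\le u''/2$ and $0\le u-v\le u''/N^2$ on $J$, then $\int_Ju''\ge\frac14\cosh(N/8)\min_Ju''$.*

*Proof.* Let $m=\min_Ju''$ and $f=u-v+m/N^2$. Then $N^2f\le2u''\le4f''$. Comparison with the corresponding differential equation gives $f(2+s)+f(2-s)\ge2mN^{-2}\cosh(Ns/2)$. Integrate over $s\in[1/4,1/2]$ and use $2u''\ge N^2f$. $\blacksquare$

**Lemma 11.** *If $k=p\in\{2,3\}$, then $\int_Ju''\le e^{C(\Gamma+\log\kappa)}\min_Ju''$.*

We prove Lemma 11 in Appendix B. Both that proof and the rank-two bound use the function
$$\phi(\tau,y)=F\big(\operatorname{diag}(4-\tau+k\varepsilon-(k-1)y,\ y,\dots,y)\big),\qquad(\tau,y)\in[1,3]\times[\varepsilon,1/5],$$
for $k\in\{2,3\}$. It is convex, and $u=\phi(\cdot,\varepsilon)$. Let $\mu=-\phi_y=(k-1)(F_1-F_k)$. By (1) and (5),
$$\underline h\lesssim\mu,\ \phi_{\tau\tau},\ y\phi_{yy}\lesssim\overline h.\tag{10}$$

**Rank two.** By (10), $\partial_y\log\mu\le-c/(\Gamma y)$. Hence $\mu(\tau,\sqrt\varepsilon)\le\varepsilon^{c/\Gamma}\mu(\tau,\varepsilon)$, after decreasing $c$. Take $v=\phi(\cdot,\sqrt\varepsilon)$. Using (10) again,
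$$v''\le C\Gamma^2\varepsilon^{c/\Gamma}u'',\qquad0\le u-v\le\sqrt\varepsilon\,\mu(\cdot,\varepsilon)\le C\Gamma\sqrt\varepsilon\,u''.$$
If $C\Gamma^2\varepsilon^{c/\Gamma}>1/2$, then $\Gamma\log(e\Gamma)\gtrsim\log\kappa$. Otherwise, Lemmas 10 and 11 apply with $N^{-2}=C\Gamma\sqrt\varepsilon$ and give $\Gamma(\Gamma+\log\kappa)^2\gtrsim\kappa$. In both cases, $\Gamma\gtrsim\log\kappa/\log\log\kappa$.

**Rank three.** Take $p=k=3$, so $\beta=\Gamma^2\varepsilon$. By (7), $\Lambda\lesssim\Gamma u''$. Let $\eta=c/\Gamma$ with $c$ small. If the hypothesis of Lemma 9 fails, then $\Gamma^4\varepsilon\gtrsim1$, and we are done. Otherwise, that lemma gives
$$v''\le u''/2,\qquad0\le u-v\le C\Gamma^4\varepsilon\,u''.\tag{11}$$
By Lemmas 10 and 11, $\Gamma^2(\Gamma+\log\kappa)\gtrsim\kappa$. Hence $\Gamma\gtrsim\kappa^{1/3}$.

**Ranks four and five.** Take $p=k-1$. The quantity $\beta\Gamma^2$ equals $\Gamma^4\varepsilon$ for $k=4$ and $\Gamma^3\varepsilon$ for $k=5$. It therefore suffices to derive a contradiction from $\beta\Gamma^2\le\alpha^2$, where $\alpha$ is a small absolute constant. The constants below do not depend on $\alpha$.

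Let $f=u'$. By (7), $f$ is positive and increasing, and $\Lambda,f'\lesssim\Gamma f$. For $l\in[\alpha/\Gamma,1/2]$, put $\eta=\alpha/(\Gamma l)\le1$. Then $\beta\eta^{-1/\nu}\le\beta\eta^{-2}\le l^2\le1/4$. Lemma 9 provides a function $v$, depending on $l$, with
$$|v'|+v''\le C\alpha f/l,\qquad0\le u-v\le C\alpha lf.\tag{12}$$
If $[\tau-2l,\tau+2l]\subseteq[1,3]$, then monotonicity of $f$ and (12) give
$$l\big(f(\tau+l)-f(\tau-l)\big)\le u(\tau+2l)-2u(\tau)+u(\tau-2l)\le C\alpha lf(\tau+2l).\tag{13}$$

Call an interval *$l$-regular* if $f(\tau+l)\le2f(\tau)$ whenever it contains $[\tau,\tau+l]$. Suppose that an $l$-regular interval contains $[\tau-2l,\tau+2l]$. Then $f(\tau+2l)\le8f(\tau-l)$, so (13) gives
$$f(\tau+l)\le(1+8C\alpha)f(\tau-l)\le2f(\tau-l).$$
Thus, removing length $l$ from each end of an $l$-regular interval leaves a $2l$-regular interval.

Let $l_0$ be the power of two in $[\alpha/\Gamma,2\alpha/\Gamma)$. Since $f'\lesssim\Gamma f$ and $\alpha$ is small, $[1,3]$ is $l_0$-regular. Apply the previous step with $l=l_0,2l_0,\dots,1/4$. These lengths sum to less than $1/2$, so $J$ is $\frac12$-regular. Now (12) with $l=1/2$ gives
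$$\tfrac12f(2)\le u(5/2)-u(2)\le C\alpha f(5/2)\le2C\alpha f(2),$$
which is impossible for small $\alpha$.

Hence $\Gamma\gtrsim\kappa^{1/2}$ for $k=4$ and $\Gamma\gtrsim\kappa^{2/3}$ for $k=5$. By Lemma 7, the latter bound holds for all $k\ge5$. $\blacksquare$

## 4 Discussion

We have determined, in every rank, how closely the information of a generalized matrix sensing model can match the quotient metric. The obstruction comes from the requirement that each observation see $M$ through one linear functional chosen in advance. Without that requirement there is no obstruction: observing $M^{1/2}$ in isotropic Gaussian noise gives the information $\sum_{i,j}\Delta_{ij}^2/(\sigma_i+\sigma_j)^2$, which is within a factor of two of (1). This is the infinitesimal form of the square-root embedding in Balan and Dock (2021, Theorem 2.7).

**Limitations.** Our results concern the population Hessian, and we do not study how many samples are needed to approximate it. Good conditioning also differs from sample efficiency. For $k\ge3$, the optimal designs in Theorem 3 produce nearly deterministic labels at most parameters, and Theorem 5 shows that every model attaining those rates has a very uneven amount of information. The rank-one designs of Theorem 5 are a more moderate alternative. We have not optimized the dependence of the constants on $k$. Finally, the rank thresholds come from real small-ball exponents, so they may change for complex or asymmetric matrices.

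## References

- R. Balan and C. B. Dock. Lipschitz analysis of generalized phase retrievable matrix frames. arXiv:2109.14522, 2021.
- O. Bastani. Asymptotic normality of generalized low-rank matrix sensing via Riemannian geometry. arXiv:2407.10238, 2024.
- R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 2019.
- M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *Journal of Physics A*, 1998.
- N. Li, C. Ferrie, J. A. Gross, A. Kalev, and C. M. Caves. Fisher-symmetric informationally complete measurements for pure states. *Physical Review Letters*, 2016.
- Z. Li and M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060, 2026.
- D. H. Mahler, L. A. Rozema, A. Darabi, C. Ferrie, R. Blume-Kohout, and A. M. Steinberg. Adaptive quantum state tomography improves accuracy quadratically. *Physical Review Letters*, 2013.
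- E. Massart and P.-A. Absil. Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. *SIAM Journal on Matrix Analysis and Applications*, 2020.
- M. Sun and Z. Xu. Optimal condition numbers in low-rank positive semidefinite matrix sensing. arXiv:2608.22418, 2026.
- T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *Journal of Machine Learning Research*, 2021.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
- H. Zhang, Y. Zhou, Y. Liang, and Y. Chi. A nonconvex approach for phase retrieval: reshaped Wirtinger flow and incremental algorithms. *Journal of Machine Learning Research*, 2017.
- H. Zhu and M. Hayashi. Universally Fisher-symmetric informationally complete measurements. *Physical Review Letters*, 2018.

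## Appendix A. Upper Bounds in Ranks One to Four

We use logistic models whose designs are finite mixtures. Since $\Gamma$ and $\Upsilon$ are unchanged by scaling $g$, we do not normalize the mixture weights. The index $s$ always ranges over powers of two.

Consider a mixture of designs $X_{\mathbf t}$ indexed by $s$, with weights $\pi_s$. Write $\mathcal L_s$ and $c_{ij}^{(s)}$ for the quantities in Lemma 6, and let $D_i=\sum_s\pi_s\mathcal L_sc_{ii}^{(s)}$. That lemma gives
$$g_M[\Delta]\gtrsim\sum_{i\le k}D_ia_{ii}^2+\sum_{i<j,\ i\le k}D_{\min(j,k)}a_{ij}^2.\tag{14}$$
For $k\ge2$, the coefficient $D_1$ is thus needed only for $a_{11}$. That coordinate can also be controlled through the elementary inequality
$$a_{11}^2\lesssim\Big(a_{11}+\sum_{i=2}^k\gamma_ia_{ii}\Big)^2+\sum_{i=2}^ka_{ii}^2\qquad\text{when }|\gamma_i|\lesssim1.\tag{15}$$

### A.1 Ranks One and Two

Let $r_i=1/\sigma_i$. The first two estimates below hold for any $k$, as long as all $r_i\in[1,2\kappa]$. For $s\in[1,2\kappa]$, take the one-term sequence $\mathbf t=(s^{-2})$ with weight $\pi_s=s^{\gamma+k-2}$. Call this mixture $\mathcal R(\gamma)$, and define
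$$A_s=s^2\pi_s\mathcal L_s\asymp s^\gamma\prod_{i\le k}\min(r_i,s).$$
In component $s$, we have $c_{ij},b_i^2\le s^2$. We also have $c_{ii}\gtrsim s^2$ if $s\in(r_i/2,r_i]$. Therefore
$$\overline h\lesssim\sum_sA_s,\qquad D_i\gtrsim A_s\ \text{ for }s\in(r_i/2,r_i].\tag{16}$$

Let $\mathcal T(\gamma)$ be the design that puts weight $s^\gamma$ on $X=s^2I$ for each $s\in[1,2\kappa]$. Uniformly in $\gamma\in[-2,0]$, its contribution to $g_M[\Delta]$ is of order
$$\sum_ss^{4+\gamma}e^{-s^2\operatorname{tr}M}(\operatorname{tr}\Delta)^2\asymp r_1^{4+\gamma}(\operatorname{tr}\Delta)^2=4r_1^{2+\gamma}\Big(\sum_{i\le k}\frac{\sigma_i}{\sigma_1}a_{ii}\Big)^2.\tag{17}$$

For $k=1$, use $\mathcal R(-1/2)$. Then $\sum_sA_s\asymp r_1^{1/2}\lesssim D_1$, so $\Gamma\lesssim1$.

For $k=2$, let $\omega\in(0,1/2]$ and use $\mathcal R(\omega-1)+\omega^{-1}\mathcal T(\omega-1)$. Sum (16) separately over $s\le r_2$ and $s>r_2$, and add (17). This gives
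$$\overline h\lesssim r_1r_2^\omega/\omega,\qquad D_2\gtrsim r_1r_2^\omega.$$
By (14), (15), and (17), we have $\underline h\gtrsim\min(r_1^{1+\omega}/\omega,\ r_1r_2^\omega)$. Hence $\Gamma\lesssim\max(\kappa^\omega,1/\omega)$. Choosing $\omega=\log\log\kappa/(2\log\kappa)$ gives $\Gamma\lesssim\log\kappa/\log\log\kappa$.

### A.2 Ranks Three and Four

Let $N=\kappa^{1/3}$ for $k=3$ and $N=\kappa^{1/2}$ for $k=4$. Let $S=\kappa/N$, which equals $N^2$ and $N$, respectively. For $s\in[1,S]$, amplify the first mode of the Brownian design by taking
$$t_1=(Ns)^{-2},\qquad t_l=l^2/N^2\quad(l\ge2),\qquad\pi_s=s^{-1}+s^{k-3}/N.$$
The component $s=1$ is the design of Section 3.2, and $\pi_1\asymp1$.

Fix $M$, and divide $g_M$ and the $D_i$ by $\mathcal L_1$. This does not change the condition number at $M$. Define
$$r_i=\max\{1,1/(N\sigma_i)\}\in[1,S],\qquad T=Nr_1\min(r_2,N).$$
We show that $\overline h\lesssim NT$ and $\underline h\gtrsim T$, which gives $\Gamma\lesssim N$.

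First,
$$\frac{\mathcal L_s}{\mathcal L_1}=\prod_{i\le k}\Big(\frac{1+N^2\lambda_i}{1+s^2N^2\lambda_i}\Big)^{1/2}\asymp s^{-k}\prod_{i\le k}\min(r_i,s).$$
In component $s$, we have $c_{ij},b_i^2\lesssim N^2s^2$. Hence $\overline h\lesssim\sum_sA_s$, where now
$$A_s=N^2s^2\pi_s\frac{\mathcal L_s}{\mathcal L_1}\asymp N^2\Big(s^{1-k}+\frac1{Ns}\Big)\prod_{i\le k}\min(r_i,s).$$
For $k=3$, the product is at most $r_1\min(r_2,s)\,s$. Since $S=N^2$ and $\log(eS)\lesssim N$,
$$\sum_sA_s\lesssim N^2r_1\Big(\log(er_2)+\frac{\min\{r_2\log(eS),S\}}N\Big)\lesssim NT.$$
For $k=4$, the product is at most $r_1r_2s^2$, and $r_2\le S=N$. Thus
$$\sum_sA_s\lesssim N^2r_1r_2\sum_s(s^{-1}+s/N)\lesssim NT.$$

Next, suppose that $\sigma_i\le1/N$, and choose $s\in(r_i/2,r_i]$. Then $t_1\asymp\lambda_i$, so $D_i\gtrsim A_s$. If $i\ge2$, the product in $A_s$ is at least $c\,r_1r_2s$, so the term $1/(Ns)$ gives $D_i\gtrsim Nr_1r_2\ge T$. If $i=1$, the term $s^{1-k}$ gives $D_1\gtrsim N^2r_1\ge T$.

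Suppose instead that $\sigma_i>1/N$. If $i\ge2$, then $r_1=r_2=1$ and $T=N$, so (3) gives $D_i\gtrsim T$.

By (14), it remains to control $a_{11}$ when $\sigma_1>1/N$. In this case $T\le N^2$, and the component $s=1$ has $b_1\ge N/4$ and $b_i\le\pi N/2$ for all $i$. Applying (15) with $\gamma_i=b_i/b_1$ gives $Ta_{11}^2\lesssim g_M[\Delta]$. Hence $\underline h\gtrsim T$. $\blacksquare$

## Appendix B. Lemmas for the Lower Bounds

### B.1 Quadratic Forms

**Lemma 12.** *In the setting of Lemma 8, let $Q\succeq0$ be a singular $p\times p$ matrix with $\rho=\|Q\|_{\rm op}>0$.*

*(a) The density of $\langle Q,\delta W+\varepsilon W'\rangle$ is at most $C(\varepsilon\rho)^{-1}(\varepsilon/\delta)^\nu$.*

*(b) For all $t$, we have $\mathbb P[\xi^\top Q\xi<2t]\lesssim\mathbb P[\xi^\top Q\xi<t]$.*

*Proof.* (a) In an eigenbasis of $Q$, the diagonal of $W'$ is uniform on the simplex. By Brunn's theorem, the $1/(p-2)$ power of the density of $\langle Q,W'\rangle$ is concave on its support $[0,\rho]$. Hence this density is at most $(p-1)/\rho$. If $p=4$, then $W$ has the same law as $W'$, so the sum has density at most $3/(\delta\rho)$, as required.

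If $p=3$, then $W=zz^\top$ with $z$ uniform on the sphere. We claim that $z^\top Qz/\rho$ lies in any given interval of length $l$ with probability at most $\sqrt{2l}$. Replacing $Q$ by $\rho I-Q$ if needed, we may assume for this claim that $Q/\rho=\operatorname{diag}(0,m,1)$ with $m\le1/2$. Given the angle of $(z_1,z_2)$, we have $z^\top Qz/\rho=m'+(1-m')z_3^2$, where $m'\le1/2$ and $|z_3|$ is uniform on $[0,1]$. This proves the claim.

The independent variable $\varepsilon\langle Q,W'\rangle$ is supported on $[0,\varepsilon\rho]$ and has density at most $2/(\varepsilon\rho)$. The sum therefore has density at most $2(\varepsilon\rho)^{-1}\sqrt{2\varepsilon/\delta}$.

(b) Write $\xi=x/\|x\|$ with $x$ standard Gaussian, and let $x_1$ be the coordinate of $x$ along a unit null vector of $Q$. Then $\xi$ is independent of $\|x\|$, and $x^\top Qx$ is independent of $x_1$. Hence
$$\mathbb P[\xi^\top Q\xi<2t]\;\mathbb P[\|x\|^2\le\tfrac12]\le\mathbb P[x^\top Qx<t]\le\frac{\mathbb P[\xi^\top Q\xi<t]}{\mathbb P[|x_1|\ge1]}.\qquad\blacksquare$$

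### B.2 Proof of Lemma 11

We first bound the potential away from the boundary $y=\varepsilon$. We then carry this bound to the boundary along a chain of parallelograms, in the manner of d'Alembert's formula. We call the coordinate $y$ the *height*.

**The interior.** Let $y_*\le1/25$ be a small absolute constant. Let $\mathcal B=[1,3]\times[y_*,1/5]$ and $m=\min_{\mathcal B}\mu$. On $\mathcal B$, (10) gives $\|\nabla^2\phi\|\lesssim\Gamma\mu$, and hence $\|\nabla\log\mu\|\lesssim\Gamma$. Therefore $\|\nabla^2\phi\|\le e^{C\Gamma}m$ on $\mathcal B$.

Let $\psi$ be $\phi$ minus its tangent plane at a point of $\mathcal B$. Then $\psi\ge0$ everywhere, and $\psi\le e^{C\Gamma}m$ on $\mathcal B$. Since $\mu$ is decreasing in $y$, (10) also gives
$$\min_Ju''\gtrsim m/\Gamma.\tag{18}$$

For any $V=(1,q)$, the corresponding matrix direction has trace $-1$. By (2) with $Y=I$, we get $\nabla^2\psi[V,V]\gtrsim\underline h$. Together with (10), this gives a constant $C_0$ such that
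$$\psi_{yy}\le\frac{C_0\Gamma}y\,\nabla^2\psi[V,V]\qquad\text{for all }V=(1,q).\tag{19}$$

**One stage.** Start at $(\tau_0,y_0)$ with $\varepsilon\le y_0<y_*$, and set
$$L^2=\frac{C_0\Gamma}{y_0},\qquad s=\min\Big\{y_0,\frac1{2L^2\sqrt{y_0}}\Big\},\qquad\chi(\tau,y)=y-\sqrt{y_0}\,(\tau-\tau_0)^2.$$
Suppose that the current point $P=(\tau,y)$ satisfies $\chi(P)\ge y_0$ and $y<2y_0$. Define
$$V=\big(1,\,2\sqrt{y_0}(\tau-\tau_0)\big),\qquad P_\pm=P+(0,s)\pm LsV,\qquad P'=P+(0,2s).$$
Direct substitution gives
$$\chi(P_\pm)=\chi(P)+s-\sqrt{y_0}L^2s^2\ge\chi(P)+s/2.$$
We also have $|\tau-\tau_0|\le y_0^{1/4}$ and $Ls\le y_0^{1/4}$. Hence the parallelogram with vertices $P,P_+,P',P_-$ lies in
$$[\tau_0-2y_0^{1/4},\ \tau_0+2y_0^{1/4}]\times[y_0,5y_0].\tag{20}$$

The alternating sum $\psi(P)+\psi(P')-\psi(P_+)-\psi(P_-)$ equals the average of $s^2(\psi_{yy}-L^2\nabla^2\psi[V,V])$ over this parallelogram. By (19), it is nonpositive. Since $\psi(P')\ge0$, one of $P_\pm$ has value at least $\psi(P)/2$.

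Move to that point, and repeat until the height is at least $2y_0$. Each move increases $\chi$ by at least $s/2$. The stage therefore takes at most $2y_0/s+1\le3+4C_0\Gamma\sqrt{y_0}$ moves.

**All stages.** Start at $(\tau,\varepsilon)$ with $\tau\in[5/4,11/4]$, and run stages until the height is at least $y_*$. The starting heights at least double from one stage to the next, and all of them are below $y_*$. By (20), the total horizontal displacement is at most $2y_*^{1/4}/(1-2^{-1/4})$, which is at most $1/4$ for small $y_*$. Thus all the parallelograms lie in the domain of $\phi$, and the last point lies in $\mathcal B$.

There are $O(\log\kappa)$ stages, and the values $\sqrt{y_0}$ have a bounded sum. The total number of moves is therefore $O(\Gamma+\log\kappa)$, so
$$\psi(\tau,\varepsilon)\le e^{C(\Gamma+\log\kappa)}m\qquad\text{for all }\tau\in[5/4,11/4].$$
Since $\psi$ is convex and nonnegative, $\int_Ju''\le4\psi(5/4,\varepsilon)+4\psi(11/4,\varepsilon)$. Combining this with (18) proves the lemma. $\blacksquare$

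## Appendix C. Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

**Lower bounds.** For $k=2$, (10) gives
$$\sup\overline h\gtrsim\mu(2,\varepsilon)\ge\int_\varepsilon^{1/5}\phi_{yy}(2,y)\,dy\gtrsim\log\kappa\cdot\inf\underline h.$$
For $k=p\in\{3,4\}$, Lemma 8 with $\delta=1/4$ and (7) give $\inf\underline h\lesssim\varepsilon^\nu\sup\overline h$. Hence $\Upsilon\gtrsim\kappa^{p-2}$. Larger ranks follow from Lemma 7.

**Upper bounds.** For $k\ge4$, take $X$ uniform on the Frobenius unit sphere of symmetric matrices. Then $w\asymp1$, so $\Upsilon\lesssim\kappa^2$ by (1).

For $k=1,2,3$, let $U=1,\log\kappa,\kappa$, respectively. We first treat the normalized matrices $\hat M=M/\operatorname{tr}M$ with $M\in\mathcal M_\kappa$. In the notation of Appendix A.1, they have $1\le r_1\le\sqrt3$ and $r_k\le2\kappa$. The design $\mathcal R(-1)$ then has $A_s\lesssim s^{k-2}$ for all $s$, and $A_s\gtrsim1$ for $s\le r_k$. By (14) and (16),
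$$\|\Delta\|_{\hat M}^2\lesssim\mathbb E\big[q(x^\top\hat Mx)(x^\top\Delta x)^2\big]\lesssim U\|\Delta\|_{\hat M}^2,\tag{21}$$
where $x\sim\mathcal N(0,I_d)$ and $q(t)=\frac14\sum_s\pi_ss^4e^{-s^2t/2}\,\mathbf 1\{t>0\}$.

To handle all scales at once, take $X=R(xx^\top-tI)$, where $t$ is independent of $x$ with weight $q(t)\,dt/R$. The resulting form is
$$R\;\mathbb E\int q(t)\,w\big(R(x^\top Mx-t\operatorname{tr}M)\big)\,(x^\top\Delta x-t\operatorname{tr}\Delta)^2\,dt.$$
The logistic weight $w$ is a probability density. Taking its argument as the integration variable and letting $R\to\infty$, we obtain the limit
$$\frac1{\operatorname{tr}M}\,\mathbb E\big[q(x^\top\hat Mx)(x^\top\Delta_0x)^2\big],\qquad\Delta_0=\Delta-(\operatorname{tr}\Delta)\hat M.$$
Dominated convergence applies along every convergent sequence of pairs $(M,\Delta)$. Hence the convergence is uniform on the compact set where $M\in\mathcal M_\kappa$ and $\|\Delta\|_M=1$.

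By (21), the limit lies between $c\|\Delta_0\|_M^2$ and $CU\|\Delta_0\|_M^2$. Now add the design $\mathcal T(-2)$. By (17), it contributes a term of order $(\operatorname{tr}\Delta)^2/\operatorname{tr}M$. Finally, (1) gives the orthogonal decomposition
$$\|\Delta\|_M^2=\|\Delta_0\|_M^2+\frac{(\operatorname{tr}\Delta)^2}{4\operatorname{tr}M}.$$
For sufficiently large $R$, the combined design therefore has $\Upsilon\lesssim U$. $\blacksquare$

### C.2 Proof of Theorem 5

**Lower bounds.** By Lemma 7, we may take $k=p\in\{3,4\}$. By (7), $\int_Ju''\lesssim\Upsilon\min_Ju''$. Thus any $N$ that satisfies the hypotheses of Lemma 10 obeys $N\lesssim\log(e\Upsilon)$.

Let $\eta=c/\Gamma$ with $c$ small. If the hypothesis of Lemma 9 fails, then $\Gamma^{2/\nu}\varepsilon\gtrsim1$, which already implies the claim. Otherwise, $v''\le u''/2$. For $p=3$, (11) allows $N^{-2}=C\Gamma^4\varepsilon$. For $p=4$, the last statement of Lemma 9 and the bound $\Lambda\lesssim\Gamma u''$ allow $N^{-2}=C\Gamma^2\varepsilon\log(e\Gamma)$. These give the two stated inequalities.

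**Upper bounds.** For $k=3$, use $\mathcal R(-3/2)$. By (16),
$$\overline h\lesssim r_1r_2^{1/2},\qquad D_1\gtrsim r_1^{3/2},\qquad D_2\gtrsim r_1r_2^{1/2},\qquad D_3\gtrsim r_1r_2r_3^{-1/2}.$$
By (14), $\Gamma\lesssim\kappa^{1/2}$, and $\Upsilon$ is polynomial in $\kappa$.

For $k\ge4$, use $X=\kappa xx^\top/2$, which corresponds to $\mathbf t=(1/\kappa)$. Then $c_{ii}=2(\sigma_i+1/(\kappa\sigma_i))^{-2}\ge1/2$, while $c_{ij},b_i^2\le\kappa$. Also, $(1+\kappa)^{-k/2}\le\mathcal L\le1$. By Lemma 6, $\Gamma\lesssim\kappa$ and $\Upsilon\lesssim\kappa^{1+k/2}$. $\blacksquare$
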